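# Exploring Directed Graphs with the Shortest Possible Rope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot is tied to a node of an unknown directed graph by a rope of length $L$. In one move it follows an edge forward or winds the rope back by one edge. It recognizes nodes, sees the lengths of outgoing edges, and keeps a map. For nonnegative integer lengths, we give a deterministic algorithm that traverses every edge the rope can reach in $2m+O(n\log n+n\log L)$ moves, where $n$ and $m$ count the nodes and edges within reach. The linear-cost algorithm of Duncan, Kobourov, and Kumar requires an undirected graph and a rope that is longer than necessary by a constant factor. Ours requires neither.

For unit lengths our cost is $2m+O(n\log L)$, and every deterministic algorithm needs $\Omega(n\log L/\log\log L)$ moves on some sparse directed graphs. For integer lengths with $(\log n)^{1+\varepsilon}\le\log L\le n^{1/3}$, a tuned version of our algorithm is optimal among deterministic algorithms, up to a constant factor in the worst case. The method also finds a shortest path to a treasure at unknown distance $R$ in $O(m_R\log(m_R+R))$ moves, where $m_R$ counts the edges that a rope of length $R$ can reach.

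Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.2.2 [**Discrete Mathematics**]: Graph Theory; I.2.8 [**Artificial Intelligence**]: Problem Solving, Control Methods, and Search

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Backtracking, graph exploration, tethered robot, treasure hunting

## 1. *Introduction*

An algorithm that may jump to any node it has seen can explore a ball in an unknown graph by breadth-first search or by Dijkstra's algorithm. A tethered robot works under two further restrictions.

*Backtracking.* It moves only by following an outgoing edge or by undoing its latest step that has not yet been undone.

*Bounded rope.* The steps not yet undone must have total length at most $L$.

The same restrictions govern a depth-bounded or cost-bounded search that applies and undoes operations on a single copy of a state. Such state spaces are often directed, and the bound is part of the problem.

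Duncan et al. [2006] showed that a tethered robot can explore an undirected graph of radius $r$ at cost $O(|E|+|V|/\alpha)$ with a rope of length $(1+\alpha)r$, and they asked how far the rope can be shortened. Their algorithm groups the unfinished nodes into trees, enters a tree at its closest node, and tours it with the spare rope. With no rope to spare, the bound becomes $O(|E|+|V|r)$. In a directed graph the tour may be impossible, since the closest node of a tree need not reach the others.

We show that both assumptions can be dropped at the price of one logarithmic factor per node.

### 1.1. Previous Work

Exploration with limited fuel was introduced by Betke et al. [1995]. The bounds for general undirected graphs were improved by Awerbuch et al. [1999] and by Awerbuch and Kobourov [1998], and were made linear by Duncan et al. [2006]. Devismes et al. [2025] proved that cost $|E|+O(|V|)$ is impossible under a fuel or distance constraint.

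Bouchard et al. [2020] find a treasure at unknown distance $R$ in an undirected, unweighted graph with $O(m_R\log R)$ moves, also with a tether. They repeatedly enlarge an explored ball, using the trees of Duncan et al. and a binary search on the step. Our outer loops follow this plan. Their routine is also a natural tool for shortening the rope in undirected, unweighted graphs, so our contribution lies in directed graphs and in general lengths.

Deng and Papadimitriou [1999] and Albers and Henzinger [2000] study directed exploration with neither backtracking nor a rope. Without a rope, Baligacs et al. [2026] give a constant-competitive algorithm for visiting all nodes of a weighted undirected graph.

In heuristic search, the standard backtracking method is IDA\* [Korf 1985]. On graphs it can be exponentially slower than A\* [Mahanti et al. 1992], and transposition tables are used to reduce the repeated work [Reinefeld and Marsland 1994]. Helmert et al. [2019] obtain logarithmic overhead by combining a budget with a search on the cost bound, an idea that we use in Section 4. Their backtracking algorithm is measured against the number of *paths* within the bound, while their graph algorithm jumps between nodes. Felner et al. [2004] study A\* for a walking agent and propose navigation heuristics.

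We know of no published near-linear bound for bounded backtracking in general directed graphs, even with unit lengths and a rope of length $O(r)$.

### 1.2. Our Results

Throughout, edge lengths are nonnegative integers, algorithms are deterministic, and only moves are charged.

In Section 3 we explore everything that a rope of length $L$ can reach, using that rope and
$$2m+O(n\log n+n\log L)$$
moves. For positive lengths the cost is $2m+O(n\log L)$. In particular, an unweighted directed graph of radius $r$ is explored with a rope of length $r+1$ in $2|E|+O(|V|\log r)$ moves. A robot that knows the graph also needs $2m$ moves.

The main idea is a rule for deciding when to walk over known edges to an unknown one. We add to the length of such a walk a penalty proportional to the *logarithm of its number of edges*. The penalty is small, so little rope is lost. It also drops by a fixed amount when a walk is halved, which lets every node in the second half of the walk make a fixed amount of progress. The lost rope is recovered by scaling, in the manner of Gabow [1985], and one progress count serves all the scales.

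In Section 4 we find a shortest path to a treasure in $O(m_R\log(m_R+R))$ moves, or $O(m_R\log R)$ moves for positive lengths. This extends the bound of Bouchard et al. to directed, weighted graphs. As a consequence, backtracking matches A\* within a logarithmic factor for consistent integer heuristics.

In Section 5 we prove a lower bound for exploration. For unit lengths it is within a factor $O(\log\log L)$ of our upper bound. For integer lengths with $(\log n)^{1+\varepsilon}\le\log L\le n^{1/3}$, the two bounds meet: the worst-case number of moves beyond $2m$ is $\Theta(n\log L/\log\log L)$. Section 6 lists what remains open.

## 2. *Preliminaries*

Let $G=(V,E)$ be a directed graph with finite out-degrees, a start node $s$, and integer lengths $\ell(e)\ge0$. An undirected edge is treated as two opposite edges. At a node, the robot sees the node's unique name and its outgoing edges with their lengths. It does not see where these edges lead. Its memory and computation are unrestricted.

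The *rope* is a directed walk from $s$ to the robot. A *move* either *advances* along an outgoing edge, appending it to the rope, or *retracts* the last edge of the rope. The length of the rope is the sum of the lengths of its edges. An edge is *explored* once the robot has advanced along it. The robot starts and finishes with an empty rope.

Let $d(v)$ be the distance from $s$ to $v$ in $G$. The *reach* of an edge $e=(u,v)$ is $d(u)+\ell(e)$. Let $E_x$ be the set of edges of reach at most $x$, and let $V_x=\{v:d(v)\le x\}$. Then $|V_x|\le|E_x|+1$.

A rope of integer length $L$ permits the traversal of exactly the edges in $E_L$. The *exploration problem* is to traverse all of them, given $L$. We assume that $E_L$ is finite and write $m=|E_L|$ and $n=|V_L|$. The robot knows neither number. Logarithms are binary, and inside asymptotic notation they are taken to be at least 1.

The *horizon* is the least reach of an unexplored edge, or $\infty$ if there is none. It never decreases as edges are explored.

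LEMMA 2.1. *If $d(v)$ is less than the horizon, then every shortest path to $v$ is explored. If the horizon is finite, then it is the reach of an unexplored edge whose tail is the end of an explored shortest path. Hence the robot can compute the horizon from its map.*

PROOF. Every edge on a shortest path to $v$ has reach at most $d(v)$, which gives the first claim. For the second, take an unexplored edge of least reach, append it to a shortest path to its tail, and choose the first unexplored edge of this walk.

Distances in the map are never smaller than true distances. So the horizon is the minimum, over unexplored edges $e$ leaving visited nodes, of $\ell(e)$ plus the map distance to the tail of $e$. □

## 3. *Efficient Exploration with No Spare Rope*

### 3.1. Repeated Depth First Exploration

Always walking to the unexplored edge of least reach costs $\Theta(n^2)$ moves already on two paths leaving $s$. A bounded depth first search avoids this alternation, but it may first enter a node by a long route and then lack the rope to finish there.

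The usual repair is to re-enter a node whenever the robot arrives with more rope than before. A node can then be re-entered once for every unit of improvement. If small improvements are ignored, they add up along a path, and an edge well within reach may be missed. A similar accumulation of errors arises for incremental shortest paths [Kyng et al. 2021; Górkiewicz and Karczmarz 2025].

Our rule therefore looks at a whole walk to an unexplored edge. The more edges the walk has, the more rope must be left at its end for the robot to take it.

### 3.2. Exploration by Probes

Fix a set $U$ of nodes and a real *scale* $\theta>0$. A *probe* from a visited node $v_0$ is a walk $P=e_1\cdots e_p$, with $p\ge1$ and $e_i=(v_{i-1},v_i)$, such that

- $e_1,\dots,e_{p-1}$ are explored and $e_p$ is not, and
- $v_1,\dots,v_{p-1}\notin U$.

Its *score* is
$$\operatorname{sc}(P)=\frac{\ell(P)}{\theta}+4\log p .$$
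We write $P_i=e_{i+1}\cdots e_p$ for the suffix from $v_i$, which is itself a probe.

Let $\psi(u)$ be the least score of a probe from $u$, or $\infty$ if there is none. The robot can compute it from the map by finding a shortest probe for each number of edges. Removing a cycle lowers the score, so in a probe of least score the nodes $v_0,\dots,v_{p-1}$ are distinct.

```
explore(L, β)
  While the horizon D is at most L
    N ← max(2, number of visited nodes)
    T ← L + 1/2
    sweep(D, T, (T − D)/(8β log N))

sweep(D, T, θ)                  // 0 ≤ D ≤ T, and D ≤ horizon
  U ← {s} ∪ {v : d(v) < D}
  Traverse a shortest path tree of U depth first
    On first arriving at each node u
      clear(u, (T − d(u))/θ)                    // outer call

clear(u, k)
  While ψ(u) ≤ k
    Let P = e_1 ... e_p be a probe from u of least score
    ADVANCE along P, then RETRACT e_p
    For i = p − 1 down to 1
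      If i ≥ p/2, clear(v_i, ⌈sc(P_i)⌉)         // inner call
      RETRACT e_i
```
FIG. 1. The exploration algorithm, with a parameter $\beta\ge2$. Probes and scores refer to the $U$ and $\theta$ of the current sweep.

Figure 1 gives the algorithm. By Lemma 2.1, the robot knows $U$, the distances of its nodes, and a shortest path tree for it. We call $k$ the *bound* of the call `clear`$(u,k)$. An *iteration* is one pass through the while loop of `clear`.

### 3.3. Analysis

Each inner call will pay for four moves. We show that an inner call with a given node and bound occurs only once in the whole exploration, and that there are only $O(\beta\log n)$ possible bounds.

LEMMA 3.1. *For a visited node $u$, the value $\psi(u)$ does not decrease when an edge is explored, when $U$ grows, or when $\theta$ decreases.*

PROOF. Exploring an edge creates only probes from $u$ that contain this edge. The prefix ending with its first occurrence was already a probe, and its score is no larger. Enlarging $U$ only removes probes, and decreasing $\theta$ lowers no score. □

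LEMMA 3.2. *During* `sweep`$(D,T,\theta)$ *the rope has length at most $T$. The bound of every inner call is an integer in $[0,(T-D)/\theta]$ and is smaller than the bound of its caller.*

PROOF. We show by induction that `clear`$(u,k)$ is entered with a rope of length $x\le T-k\theta$. Outer calls satisfy this with equality. If the call follows $P$, then the rope grows to $x+\ell(P)\le x+k\theta\le T$.

For $i\ge p/2$ we have $4\log(p-i)\le4\log p-4$. So the bound $k_i$ of the inner call at $v_i$ satisfies
$$0\le k_i<\operatorname{sc}(P_i)+1\le k-\frac{\ell(e_1\cdots e_i)}{\theta}-3 .$$
Thus $k_i<k$, and the rope at $v_i$ has length $x+\ell(e_1\cdots e_i)\le T-k_i\theta$. This completes the induction.

Since $v_i\notin U$, the rope at $v_i$ also has length at least $D$, and so $k_i\le(T-D)/\theta$. The tree traversal itself uses a rope of length at most $D$. □

The next lemma is the heart of the analysis.

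LEMMA 3.3. *No two inner calls in a sweep have the same node and bound. If an inner call* `clear`$(v,k)$ *returns in* `sweep`$(D,T,\theta)$*, then no later* `sweep`$(D',T',\theta')$ *with $D'\ge D$ and $\theta'\le\theta$ makes this inner call.*

PROOF. An iteration that makes the inner call `clear`$(v,k)$ begins at a moment when $\psi(v)\le k$, as the suffix of its probe shows. When such a call returns, $\psi(v)>k$. By Lemma 3.1, no iteration that begins afterwards can make the same call, either in the same sweep or in a later sweep of the stated kind. This proves the second claim.

For the first claim, suppose that $C$ and then $C'$ are inner calls `clear`$(v,k)$ in one sweep. Let $C'$ be made by iteration $I$, at the node $v_i=v$ of its probe $P$. Bounds strictly decrease with nesting, so $C$ returned before $C'$ started. By the previous paragraph, $I$ began before $C$ returned.

Therefore $C$ ran inside $I$. That is, $C$ is the call that $I$ made at some $v_j$ with $j>i$, or is nested in that call. The first case is impossible because $v_j\ne v_i$. In the second case the bound of $C$ is less than $\lceil\operatorname{sc}(P_j)\rceil\le\lceil\operatorname{sc}(P_i)\rceil=k$, a contradiction. □

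LEMMA 3.4. *Apart from the work inside its inner calls, a completed iteration with $c$ inner calls explores one new edge and makes at most $2+4c$ moves.*

PROOF. It makes $2p$ moves, and $c=\lfloor p/2\rfloor$. □

Every iteration explores a new edge before making any inner call, so a sweep terminates whenever $E_T$ is finite. We now measure its progress.

LEMMA 3.5. *Suppose that* `sweep`$(D,T,\theta)$ *terminates with a finite horizon $D'$. Then*
$$D'>T-4\theta\log p$$
*for some $p$ that is at most the number of visited nodes in $V_{D'}$. If all lengths are positive, then also $p\le D'-D+1$.*

PROOF. By Lemma 2.1, some unexplored edge $e$ of reach $D'$ follows an explored shortest path, which we may take to be simple. Let $u$ be the last node of $U$ on this path. The rest of the path, followed by $e$, is a probe from $u$ of length $D'-d(u)$. Let $p$ be its number of edges. Their tails are distinct visited nodes of $V_{D'}$.

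The outer call at $u$ has returned, so Lemma 3.1 gives
$$\frac{D'-d(u)}{\theta}+4\log p\ \ge\ \psi(u)\ >\ \frac{T-d(u)}{\theta},$$
which is the stated inequality. With positive lengths, the $p-1$ tails after $u$ have distinct integer distances in $[D,D'-1]$. □

THEOREM 3.6. *For nonnegative integer lengths and any $\beta\ge2$,* `explore`$(L,\beta)$ *traverses every edge of $E_L$ with a rope of length $L$ in*
$$2m+O\!\left(\beta\, n\log n+\frac{n\log L}{\log\beta}\right)$$
*moves. For $\beta=2$ this is $2m+O(n\log n+n\log L)$. If all lengths are known to be positive, then $2m+O(n\log L)$ moves suffice.*

PROOF. By Lemma 3.2 the length of the rope is at most $L+1/2$, and it is an integer. The algorithm stops only when the horizon exceeds $L$, that is, when $E_L$ is explored.

We first count sweeps. Let $H=L+1/2-D$, so that $1/2\le H\le L+1/2$ at the start of each sweep. If at most $N^2$ nodes have been visited by the end of the sweep, Lemma 3.5 shows that the new value of $H$ is less than $8\theta\log N=H/\beta$. There are at most $1+\log_\beta(2L+1)$ such sweeps. Every other sweep at least squares $N$, so there are $O(\log\log n)$ of those. Each tree traversal costs at most $2n$ moves.

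We next count the moves in `clear`. From one sweep to the next, $D$ and $N$ do not decrease, so $\theta$ does not increase. By Lemma 3.3, no node and bound occur together in two inner calls of the entire execution. By Lemma 3.2, the nodes lie in $V_L$ and the bounds are integers between $0$ and $8\beta\log\max(2,n)$. So there are $O(\beta n\log n)$ inner calls. There are exactly $m$ iterations, and by Lemma 3.4 they cost $2m+O(\beta n\log n)$ moves.

For positive lengths, take $\beta=2$ and fix $N=L+2$. After every sweep but the last, Lemma 3.5 applies with $p\le L+1$, so $H$ is at least halved. The bounds of inner calls are now $O(\log L)$, and the same count applies. □

In the weighted model of Duncan et al. [2006], a move along $e$ costs $\ell(e)$. Their algorithm for that model also needs spare rope, proportional to the radius.

COROLLARY 3.7. *Let $G$ be finite with positive integer lengths, and let a move along $e$ cost $\ell(e)$. Then $E_L$ can be explored with a rope of length $L$ at cost $O(\ell(E)\log L)$.*

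PROOF. Simulate the algorithm for positive lengths on the graph in which each edge $e$ is replaced by a path of $\ell(e)$ unit edges. The interior of such a path reveals nothing new. The real robot advances along $e$ when the simulated robot gets from its tail to its head, and retracts when the simulated robot is back at the tail. Neither its cost nor its maximum rope length exceeds that of the simulation. □

## 4. *Extension to Treasure Hunting*

Now $G$ may be infinite and no rope length is prescribed. The robot must find a shortest path to a node $t\ne s$, which it recognizes on arrival. Let $R=d(t)$, and assume that $m_R=|E_R|$ is finite. The robot knows neither $R$ nor $m_R$.

We guess a size $M$ and give every sweep $O(M)$ moves. This may be too few even for a sweep that stays within distance $R$, so a failure does not prove that the robot went too far. Lemma 3.3 will limit the number of misleading failures. The search for $R$ thus becomes a binary search with a bounded number of false answers, as studied by Rivest et al. [1980].

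```
hunt()
  For M = 2, 4, 8, ...                           // a stage
    Erase the map;  D ← 0;  Δ ← 1;  f ← 0
    While f ≤ 24 log M + 3 log(D + 1)            // an attempt
      Run sweep(D, D + 3Δ/2 − 1, Δ/(8 log M)) for at most 16M moves
      RETRACT the whole rope
      If the map has a path to t shorter than the horizon
        Return a shortest such path
      If the horizon is at least D + Δ           // success
        D ← D + Δ;  Δ ← 2Δ
      Else                                       // failure
        f ← f + 1;  Δ ← max(1, Δ/2)
```
FIG. 2. The treasure hunting algorithm. We call $\Delta$ the *step* of an attempt.

A sweep in Figure 2 can be cut off with many iterations in progress. The following lemma bounds the work that is lost.

LEMMA 4.1. *Suppose that an iteration follows a probe $P$ with $p$ edges, and that one of its inner calls chooses a probe $Q$ with $q$ edges. Then $q<3p/4$.*

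PROOF. Let the inner call be at $v_i$, and let $a=p-i\le i$. We have $\operatorname{sc}(Q)<\operatorname{sc}(P_i)+1$. The walk $e_1\cdots e_iQ$ is a probe from $v_0$. Since $P$ had least score, Lemma 3.1 gives $\operatorname{sc}(e_1\cdots e_iQ)\ge\operatorname{sc}(P)$. When we subtract the first inequality from the second, the lengths cancel:
$$4\log\frac{i+q}{q}>4\log\frac{i+a}{a}-1 .$$
As $2^{-1/4}>5/6$ and $i/a\ge1$, it follows that
$$\frac iq>\frac56\Big(1+\frac ia\Big)-1\ge\frac23\cdot\frac ia .$$
Hence $q<3a/2\le3p/4$. □

THEOREM 4.2. *For nonnegative integer lengths,* `hunt` *returns a shortest path to $t$ after $O(m_R\log(m_R+R))$ moves, and its rope never has length more than $3R$. If all lengths are known to be positive, then $O(m_R\log R)$ moves suffice.*

PROOF. By Lemma 2.1, the algorithm returns exactly when an attempt ends with the horizon above $R$, and the returned path is then shortest. Until that time $D\le R$. By induction $\Delta\le D+1$. So the limit $T=D+3\Delta/2-1$ is at most $(5R+1)/2$, and the rope, whose length is an integer, never exceeds $3R$.

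A stage has $O(\log M+\log R)$ failures. Each success doubles $\Delta$ and each failure at most halves it, so the successes outnumber the failures by at most $\log(R+1)$. An attempt costs at most $32M$ moves. A stage therefore costs $O(M(\log M+\log R))$, and it suffices to show that the while condition stays true when $M\ge m_R+1$.

Fix such a stage. Call an attempt *safe* if $T<R+1$. A safe attempt stays in $V_R$ and $E_R$, each of which has at most $M$ elements.

*Case 1: safe failures.* A safe sweep that terminates is a success. Otherwise its horizon would satisfy $D'\le D+\Delta-1\le R$, whereas Lemma 3.5 gives $D'>T-4\theta\log M=D+\Delta-1$.

So a safe failure uses all $16M$ moves. The tree traversal accounts for at most $2M$ of them. By Lemma 4.1, the probes of the unfinished iterations have at most $M\sum_{j\ge0}(3/4)^j=4M$ edges, so these iterations account for at most $8M$ moves. The remaining $6M$ or more moves belong to at most $M$ completed iterations. By Lemma 3.4, at least $M$ inner calls return during the attempt.

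Suppose that an inner call at $v$ is made in an attempt with values $D$ and $\Delta$. Then $d(v)\le T<D+2\Delta$. Before the step can grow to $4\Delta$, an attempt with step $2\Delta$ must succeed, and from then on $v\in U$. Hence every later inner call at $v$ belongs to an attempt with step at most $2\Delta$.

Divide the attempts into two classes by the parity of $\log\Delta$. Within a class, the scales of the attempts that make inner calls at $v$ do not increase. By Lemma 3.3, at most two inner calls with a given node and bound return during the stage. The bounds are nonnegative integers less than $12\log M$. So at most $24M\log M$ inner calls at nodes of $V_R$ return, and there are at most $24\log M$ safe failures.

*Case 2: unsafe failures.* Here $0\le R-D\le3\Delta/2-2$, so $\Delta\ge2$ and the failure halves the step. Before the step returns to $\Delta$, a success must add $\Delta/2$ to $D$. Three such successes would give $D>R$. So there are at most three unsafe failures for each step, and at any time there have been at most $3\log(D+1)$ in all.

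Together the two cases show that the while condition stays true.

For positive lengths, use the scale $\theta=\Delta/(8\log 2\Delta)$ and the condition $f\le27\log(2D+2)$. This scale is nondecreasing as $\Delta$ runs over the powers of two. A terminating safe sweep still succeeds, since otherwise Lemma 3.5 would apply with $p\le\Delta$. The bounds are now less than the integer $12\log2\Delta\le12\log(2D+2)$. The same argument shows that the condition stays true when $M\ge m_R+1$, and a stage costs $O(M\log R)$. □

Suppose that the robot can also read an integer $h(v)\ge0$ at each node, with $h(t)=0$ and $h(u)\le\ell(e)+h(v)$ for every edge $e=(u,v)$. With this consistent heuristic, A\* [Hart et al. 1968] expands every node with $d(u)+h(u)<R$ and may expand those with equality. Let $A$ be the number of edges leaving nodes with $d(u)+h(u)\le R$, and assume that it is finite.

COROLLARY 4.3. *A backtracking robot with unrestricted rope can find a shortest path to $t$ in $O(A\log(A+R))$ moves.*

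PROOF. We use the standard reduced lengths. Split each edge $e=(u,v)$ into an edge of length $0$ followed by an edge of length $\ell(e)+h(v)-h(u)$. The robot learns the second length by advancing along $e$ and retracting, so a simulated move costs at most two real ones.

Shortest paths are preserved, and the distance of $u$ becomes $d(u)+h(u)-h(s)$. In the new graph $t$ has distance $R-h(s)$, and at most $2A$ edges have reach at most this value. Now apply Theorem 4.2. □

## 5. *A Lower Bound*

We return to exploration with a given rope. The construction has $b$ levels of rapidly decreasing lengths. At each level the robot must either test many paths with a rope that turns out to be slightly too short, or travel back through $s$ to compare routes.

THEOREM 5.1. *For every integer $b\ge2$ and every deterministic exploration algorithm, there are acyclic instances with $E_L=E$ and $\log L=\Theta(b\log b)$ on which the algorithm makes at least $bm/10$ moves. One such instance has positive integer lengths and $2b^3\le m\le10b^3$. Another has unit lengths and $m\le5bL$. Both satisfy $m\le5n$.*

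PROOF. Let $\delta_i=(2b+1)^{b-i}$ for $0\le i\le b$. The edges of level $i$, for $1\le i\le b$, have length $\delta_i$. In the second instance each such edge is replaced by a path of $\delta_i$ unit edges. Let $c_i$ be the number of moves needed to cross it, so $c_i=1$ in the first instance and $c_i=\delta_i$ in the second. Put
$$S=2b^2c_1,\qquad W_i=\frac{S}{bc_i}\ge2b,\qquad L=S+\delta_0-1 .$$

*The graph.* From $s$ there start $b$ *legs*, each a path of $S$ unit edges. Their ends are the *gates* of level 1.

Level $i$ has $b$ gates, ranked $1,\dots,b$, and $W_i$ *corridors*. These are disjoint directed paths, each with its nodes numbered from 1. Every gate *owns* a different corridor.

- The corridor owned by the gate of rank $j$ has $b+j$ nodes, and its last node is a gate of level $i+1$. The gates of level $b+1$ are sinks.
- An unowned corridor has $2b$ nodes and ends in a sink.
- From the gate of rank $j$, a path of $b-j$ edges leads to a fork. The fork has an edge to the first node of every corridor that is not owned by a smaller rank.

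We claim that each gate of level $i$ is the end of exactly one walk from $s$ of length at most $L$, that this walk leaves $\delta_{i-1}-1$ units of rope, and that different gates of a level use different legs. This holds for level 1. Since
$$\delta_{i-1}-1=2b\,\delta_i+(\delta_i-1),$$
a robot at a gate of level $i$ can cross $2b$ edges of that level and no more. From the gate of rank $j$ it can therefore reach node $x$ of a corridor joined to its fork exactly when $x\le b+j$.

The end of an owned corridor is thus out of reach from smaller ranks, and larger ranks have no edge to that corridor. Its owner reaches it with $\delta_i-1$ units left. This proves the claim. Unowned corridors can be traversed from rank $b$, so $E_L=E$.

The legs have $bS$ edges, and each level has at most $c_i(b^2+3bW_i)\le4S$. Hence $bS\le m\le5bS$ and $n\ge bS$, which gives the stated sizes.

*The adversary.* The gates of a level are ranked in the order of the robot's first visits. When the gate of rank $j$ is first visited, its *candidates* are the corridors not owned by smaller ranks. There are more than $W_i/2$ of them, and the robot has not yet visited node $b+j$ of any.

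The adversary gives this gate a candidate whose node $b+j$ is unvisited. It postpones the choice until the first of two events:

(a) the robot is about to visit node $b+j$ of the last such candidate;

(b) the robot is about to visit a new gate of the same level.

At that moment the robot has seen only ordinary path nodes on the chosen corridor. On the other candidates, node $b+j$ is shown as an ordinary path node if $j<b$ and as a sink if $j=b$. By (b), the choices for all smaller ranks are fixed before a gate or its fork is shown. So all the answers agree with a single graph of the form above.

*The cost.* Fix a leg and a level $i\le b$. Consider the period from the first visit to this leg's gate of level $i$ until the first visit to its gate of level $i+1$. Let $j$ be the rank of the former gate.

If the choice for that gate was made at event (b), the robot enters another leg during the period. It must then advance along the original leg again, which takes $S$ moves.

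If the choice was made at event (a), the robot reaches node $b+j$ of every candidate during the period. No larger rank has been visited, so it does this through the gate of rank $j$. It advances along at least $b$ edges of each candidate, which takes at least $(W_i/2)\,b\,c_i=S/2$ moves.

All the moves counted are advances that leave the rope in the fixed leg, and the periods of one leg are disjoint. So no move is counted twice, and the total is at least $b^2S/2\ge bm/10$. □

Since $b=\Theta(\log L/\log\log L)$, the second instance shows that Theorem 3.6 is within a factor $O(\log\log L)$ of optimal for unit lengths. The first instance costs $\Omega(m^{4/3})$ moves, so no deterministic near-linear bound can be independent of $L$.

COROLLARY 5.2. *Fix $\varepsilon>0$, let $n$ be sufficiently large, and let $(\log n)^{1+\varepsilon}\le\log L\le n^{1/3}$. Consider directed graphs with nonnegative integer lengths and $|V_L|\le n$. The optimal worst-case number of moves beyond $2m$, over all deterministic exploration algorithms, is $\Theta(n\log L/\log\log L)$.*

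PROOF. For the upper bound, use Theorem 3.6 with $\beta=(\log L)^{\varepsilon/(2+2\varepsilon)}$. Then $\beta\log n\le(\log L)^{(2+\varepsilon)/(2+2\varepsilon)}$ and $\log\beta=\Theta(\log\log L)$.

For the lower bound, take the largest $b$ for which the first instance of Theorem 5.1 has rope length at most $L$. Lengthen the first edge of each leg to make up the difference. We have $b=\Theta(\log L/\log\log L)$, so $b^3=o(n)$. Join $\lfloor(n-1)/(10b^3)\rfloor$ copies at $s$ and run the adversary in each. The graph has at most $n$ nodes and $m=\Theta(n)$ edges, and the robot makes at least $bm/10$ moves. □

## 6. *Conclusion and Open Problems*

With polynomially bounded integer lengths, a tethered robot can explore any directed graph in $2m+O(n\log n)$ moves, using no more rope than it would need if it had the map. Several questions remain.

- For unit lengths our bounds differ by a factor $\log\log L$. Which one is tight?
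- Our lower bound uses a rope with no slack. Can unweighted directed graphs of radius $r$ be explored at linear cost with a rope of length $O(r)$, as undirected graphs can?
- The adversary of Section 5 relies on determinism and on the rope limit. It gives no lower bound for randomized robots or for treasure hunting.
- Our robot computes probes from a complete map. Is there a near-linear algorithm that stores only a short label for each node, as a transposition table does?
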